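# Shuffles and Echoes Beat Maximum Age First: Second-Order Optimal Remote Estimation of Many Equicorrelated Wiener Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When sensors are statistically interchangeable, only their sampling histories tell them apart. *How much can be gained by ever polling a sensor other than the stalest one?* We answer this for $N$ Wiener processes with common pairwise correlation $\rho\in(0,1)$. A pull-based fusion center keeps all samples, and the shared channel has i.i.d. unit-mean delays that are bounded above and away from zero. For fixed $\rho$ and $N\to\infty$, the minimum mean-square error (MSE) per source is
$$\tfrac12(1-\rho)N+(c(\rho)+o(1))\sqrt{\rho(1-\rho)N},$$
where $c(\rho)\in(0,3/2]$ is given by a variational formula that does not involve the delay law. Maximum Age First (MAF) scheduling, even with its best sampler, replaces $c(\rho)$ by $(1/\pi+o(1))\log N$. The optimum has a phase transition at some $\rho_c\in[8/15,5/6)$. Up to $\rho_c$, we have $c(\rho)=3/2$, attained by locally shuffling the polling order. Beyond it, one does strictly better by re-polling sensors that are still fresh. Finally, the worst-case ratio over $\rho$ between the MSE of MAF and the optimum is $\Theta(\log N)$.

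## I. Introduction

### A. Motivation

For one Wiener source under pull-based sampling, the MSE equals the Age of Information (AoI) [4]. For independent identical sources, MAF scheduling is therefore optimal [5]. Li and Uysal [1] found that MAF remains optimal for two correlated Wiener sources whose latest samples are fused, and they proposed larger systems as future work.

The extension most favorable to MAF keeps the symmetry of their model: all variances are equal, and so are all correlations. No sensor is more informative than another, and all cyclic orders are equivalent.

MAF nevertheless has a blind spot. It reads the sensors in a fixed cycle, so every measured increment spans exactly one cycle. A common disturbance that repeats from cycle to cycle cancels from all these increments. We determine what this costs and what the best remedy achieves.

### B. Related Work

The estimator in [1] uses the latest sample of each source. Li, Uysal and Skoglund [2] distinguish this receiver from the *full-history* receiver studied here. For the latter, they show that two cyclic orders with equal AoI can differ in MSE by up to 12.5%, using two independent pairs of sources. They also give a covariance-state decision process and an approximate scheduler, but do not determine the optimal MSE. Their example relies on unequal correlations.

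Ramakanth, Tripathi and Modiano [3] bound the full-history error in slotted time between two weighted sums of ages, and deduce constant-factor guarantees for age-based scheduling. In the equicorrelated case their two weights differ by a factor of about $1/(1-\rho)$. Those bounds thus do not identify the leading constant, and they degenerate as $\rho\to1$.

Several of our tools are classical. The identification of estimation variance with effective resistance is known for relative measurements [6] and Gaussian free fields [7, Ch. 2]. We also use spectral factorization [8]. The idea that irregular sampling removes aliasing goes back at least to [9].

### C. Contributions of This Work

All results concern the equicorrelated, full-history model of Section II.

- **The cost of MAF.** We find an exact formula for equally spaced samples, and the second-order term under random delay at fixed $\rho$. The worst-case approximation ratio is $\Theta(\log N)$ (Theorem 1).
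- **The optimal error.** For each fixed $\rho$, we determine the minimum MSE over all causal policies up to $o(\sqrt N)$. Zero-wait sampling suffices to this accuracy (Theorem 2).
- **A threshold for freshness.** At fixed $\rho$, AoI and MSE can be minimized together to within $o(\sqrt N)$ exactly when $\rho\le\rho_c$ (Theorem 3).

## II. System Model and Problem Formulation

### A. Equicorrelated Sources

Let $N\ge2$, $0<\rho<1$ and $\kappa=1-\rho$. With independent standard Wiener processes $B^{(0)},\dots,B^{(N)}$, set
$$W^{(m)}_t=\sqrt\rho\,B^{(0)}_t+\sqrt\kappa\,B^{(m)}_t,\qquad m=1,\dots,N.$$
For $N=2$ this is the source of [1]. We use a time scale $\xi$ and an error scale $s$:
$$\xi=\sqrt{\kappa N/\rho},\qquad s=\sqrt{\rho\kappa N}=\rho\xi=\kappa N/\xi .$$

### B. Network Model

Sample $i\ge1$ is taken from source $a_i$ at time $S_i$ and arrives at $D_i=S_i+Y_i$. The next sample is taken at $S_{i+1}=D_i+Z_i$, where $Z_i\ge0$ is a waiting time. We put $S_0=0$ and $D_0=Y_0$.

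The delays are i.i.d., independent of the sources, and lie in $[y_{\min},y_{\max}]\subset(0,\infty)$. Their law does not depend on $N$, and time is scaled so that $\mathbb E Y_i=1$. The AoI $\Delta_m(t)$ is the time since the latest delivered sample of source $m$ was taken, or $t$ if there is none.

### C. Sampling, Scheduling, and Estimating Policies

At time $D_i$, the fusion center chooses $(a_{i+1},Z_i)$ using all delivered samples, their time stamps, and independent randomness. Its estimate $\hat{\mathbf W}_t$ is the conditional mean given everything delivered by time $t$. MAF polls a source of largest age. Whatever the sampler, this is a round robin.

### D. Problem Formulation

Define the per-source averages
$$\overline{\rm MSE}=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\!\int_0^T\!\|\mathbf W_t-\hat{\mathbf W}_t\|^2dt,\qquad \overline{\rm AoI}=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\!\int_0^T\!\sum_m\Delta_m(t)\,dt .$$

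**Problem 1.** Determine $\varphi^\star$, the infimum of $\overline{\rm MSE}$ over all policies, and $\varphi^{\rm MAF}$, its infimum over all samplers under MAF scheduling.

## III. Optimal Estimating, Sampling, and Scheduling

### A. The Estimation Error Is an Effective Resistance

Let $u_m(t)$ be the last time in $[0,t]$ at which source $m$ was sampled, or $0$ if there is none. Let $L_k$ be the time from the previous sample of source $a_k$, or from time $0$, to $S_k$.

Regard $[0,t]$ as a *wire* with resistance $\rho$ per unit length. For each $S_k\le t$, join $S_k-L_k$ to $S_k$ by a *chord* of resistance $\kappa L_k$. The effective resistance between $t$ and $u$ is
$$R_t(u)=\sup_f\{2(f(t)-f(u))-\mathcal E_t(f)\},\quad \mathcal E_t(f)=\frac1\rho\int_0^t f'^2+\sum_{S_k\le t}\frac{(f(S_k)-f(S_k-L_k))^2}{\kappa L_k}. \tag{1}$$
By Thomson's principle [7, Ch. 2], it is also the least energy of a unit flow from $t$ to $u$. The energy of a flow is the sum of resistance times squared current. Put
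$$A(t)=\frac1N\sum_m(t-u_m(t)),\qquad \bar R(t)=\frac1N\sum_mR_t(u_m(t)),\qquad e(t)=\kappa A(t)+\bar R(t).$$

**Lemma 1** (*Network representation*). Under any policy, the conditional per-source MSE at $t\in[D_n,D_{n+1})$ is
$$\epsilon(t)=t-S_n+e(S_n)=\frac\kappa N\sum_m\Delta_m(t)+\rho(t-S_n)+\bar R(S_n), \tag{2}$$
and $\epsilon(t)\ge e(t)$.

*Proof.* Condition on the delays and the policy's randomness. Each decision is then a function of earlier samples. By induction, the posterior is the same as if the realized schedule had been fixed in advance.

Let $X=\sqrt\rho B^{(0)}$. The samples are equivalent to observations of $X_{S_k}-X_{S_k-L_k}$ in independent Gaussian noises of variance $\kappa L_k$. Given all samples taken by time $t$, the values of $X$ at those sampling times and at $t$ have precision form $\mathcal E_t$, restricted to piecewise linear $f$ with $f(0)=0$. Hence $X_t-X_{u_m(t)}$ has variance $R_t(u_m(t))$. The private increment of source $m$ after $u_m(t)$ is independent and adds $\kappa(t-u_m(t))$.

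Thus $e(t)$ is the error given all samples taken by time $t$, whether delivered or not. This proves the inequality. Prediction from $S_n$ to $t$ adds $t-S_n$, which gives (2). ∎

The $n$ samples taken by time $T$ cut $N$ copies of $[0,T]$, one for each source, into $n+N$ *gaps* of total length $NT$. Therefore
$$\int_0^TA=\frac1{2N}\sum_{\rm gaps}L^2=\frac{NT}2+\frac N2(T-n-N)+\frac1{2N}\sum_{\rm gaps}(L-N)^2. \tag{3}$$
Almost surely $n\le T+o(T)$, so the time average of $A$ has lower limit at least $N/2$. Since $A\le\frac1N\sum_m\Delta_m$, every policy has $\overline{\rm AoI}\ge N/2$.

A superscript $\circ$ will denote *unit spacing*, $S_k=k$.

**Lemma 2** (*Reduction to unit spacing*). Suppose the polling order is independent of the delays and the sources, and the number of polls between visits to any source is bounded. With zero wait,
$$\overline{\rm MSE}\le\limsup_n\frac1n\sum_{k\le n}\mathbb E\,e^\circ(k)+2y_{\max}.$$
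The same bound holds for $\overline{\rm AoI}$ with $A^\circ$ in place of $e^\circ$.

*Proof.* By Thomson's principle, $e(S_k)$ is a minimum of linear functions of $Y_0,\dots,Y_{k-1}$. Jensen's inequality gives $\mathbb E e(S_k)\le\mathbb Ee^\circ(k)$. The interval $[D_k,D_{k+1})$ has length $Y_{k+1}$, independent of $e(S_k)$, and on it $t-S_k\le2y_{\max}$. Now use (2), the boundedness of $\epsilon$, and $D_n/n\to1$. The proof for AoI is identical. ∎

In particular, the minimum AoI is $N/2+O(1)$.

### B. Maximum Age First Scheduling Is Not Enough

**Theorem 1** (*Performance of MAF*).

(a) Under MAF with unit spacing, $\bar R^\circ(n)$ converges to
$$r_N=\frac\rho\pi\int_0^{\pi/2}\frac{\cos^2Nx-\frac1{2N}\sin 2Nx\,\cot x}{\sin^2x}\,\log\Big(1+\xi^2\frac{\sin^2x}{\sin^2Nx}\Big)dx. \tag{4}$$
Uniformly in $N$ and $\rho$,
$$r_N=\frac{2s}\pi\log^+\frac N{\max(1,\xi)}+O(s). \tag{5}$$

(b) For fixed $\rho$, as $N\to\infty$,
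$$\varphi^{\rm MAF}=\frac{\kappa N}2+\Big(\frac1\pi+o(1)\Big)s\log N.$$

(c) As $N\to\infty$, $\ \sup_{0<\rho<1}\varphi^{\rm MAF}/\varphi^\star=\Theta(\log N)$, with constants depending only on the delay law.

*Proof.* See Appendix A. ∎

The logarithm has a geometric meaning. Wind the wire into a helix with $N$ samples per turn. The chords of a round robin then complete a two-dimensional lattice, where resistance grows logarithmically with distance. A sampler can change the resistances, but it cannot change the lattice.

### C. Shuffles and Echoes Are Enough

A *pattern* $(H,\mathcal P)$ consists of a length $H>0$ and a finite list $\mathcal P$ of pairs $(x,y)$ with $0\le x<y\le H$. For $t\in\mathbb R\cup\{\infty\}$, define on $H^1(-\infty,t)$ the form
$$Q_t(g)=\int_{-\infty}^t(g'^2+g^2)+\frac\rho\kappa\sum_{(x,y)\in\mathcal P,\ y\le t}\frac{(g(y)-g(x))^2}{y-x}.$$
It describes a wire that leaks to ground and carries a few chords. Let $G_t$ be its reproducing kernel, so that $G_t(x,x)=\sup_g\{2g(x)-Q_t(g)\}$. Define
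$$\mathcal C_\rho(H,\mathcal P)=\frac1H\Big[\int_0^H\big(G_x(x,x)+G_\infty(x,x)\big)dx+\frac{|\mathcal P|}2\Big],\qquad c(\rho)=\inf_{H,\mathcal P}\mathcal C_\rho(H,\mathcal P). \tag{6}$$
The empty pattern has $G_x(x,x)=1$ and $G_\infty(x,x)=1/2$, so its cost is $3/2$.

Each pattern defines a **shuffle-and-echo policy**. The policy never waits, and we call its successive polls *slots*.

- **Echo slots.** Group the slots into frames of $M=\lceil H\xi\rceil$. In each frame, assign to every endpoint $z$ in $\mathcal P$ its own slot within $O(1)$ of position $zM/H$, preserving order. For each pair $(x,y)$, the slot of $y$ is an *echo*: it polls the source that was polled in the slot of $x$. All non-echo slots are *regular*.
- **Regular slots.** Split the sources into $q=\lceil N^{2/7}\rceil$ classes $C_1,\dots,C_q$ whose sizes differ by at most one, and put $C_0=C_{q+1}=\emptyset$. Fill the regular slots in rounds. Round $r$ serves the *batches* $C_i\cup C_{i+1}$ with $0\le i\le q$ and $i\equiv r \pmod 2$, in increasing order of $i$. Each batch is polled in an independent, uniformly random order.

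**Theorem 2** (*Optimal error to second order*). For fixed $\rho\in(0,1)$, as $N\to\infty$,
$$\varphi^\star=\frac{\kappa N}2+(c(\rho)+o(1))\,s .$$
For each fixed pattern, the shuffle-and-echo policy satisfies
$$\overline{\rm MSE}\le\frac{\kappa N}2+(\mathcal C_\rho(H,\mathcal P)+o(1))s,\qquad \overline{\rm AoI}\le\frac N2+\frac{|\mathcal P|}{2H}\frac s\kappa+O(N^{3/7}).$$

*Proof.* See Appendix B for the converse and Appendix C for achievability. ∎

The three terms in (6) have direct meanings. The first is the uncertainty about the common component now. The second is the uncertainty about it when a typical source was last read. The third is the staleness that echoes impose on the other sources.

At fixed $\rho$, MAF is thus optimal to first order, but its second-order term is too large by a factor of order $\log N$.

### D. When Freshness and Accuracy Are Compatible

**Theorem 3** (*Phase transition*). The function $c$ is nonincreasing and positive. There is a constant $\rho_c\in[8/15,5/6)$, independent of the delay law, such that the following hold for fixed $\rho$ as $N\to\infty$.

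(a) If $\rho\le\rho_c$, then $c(\rho)=3/2$. Shuffling without echoes is within $o(\sqrt N)$ of both the minimum MSE and the minimum AoI.

(b) If $\rho>\rho_c$, then $c(\rho)<3/2$. Every sequence of policies with $\overline{\rm AoI}=N/2+o(\sqrt N)$ has
$$\overline{\rm MSE}\ge\varphi^\star+\big(\tfrac32-c(\rho)-o(1)\big)s .$$

*Proof.* Increasing $\rho$ increases $Q_t$, so $c$ is nonincreasing. Each $\mathcal C_\rho(H,\mathcal P)$ is continuous in $\rho$. Hence $\{\rho:c(\rho)<3/2\}$ is an open interval $(\rho_c,1)$. Section IV shows that it contains $5/6$.

For a lower bound, take $0<\gamma\le1$. Test $G_x(x,x)$ with $g(z)=\gamma e^{z-x}$, and test $G_\infty(x,x)$ with $g(z)=\frac\gamma2e^{-|z-x|}$. Without the chord terms, the two values sum to $\frac32\gamma(2-\gamma)$. After integration over $x$, a pair of length $\ell$ subtracts at most $\gamma^2\rho\,(F(\ell)+U(\ell))/(\kappa\ell)$, where
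$$F(\ell)=\tfrac12(1-e^{-\ell})^2,\qquad U(\ell)=\tfrac12\big(1-(1+\ell)e^{-\ell}\big). \tag{7}$$
Since $(F+U)'\le\frac14+\frac1{2e}<\frac7{16}$, this loss is at most the price $1/2$ of the pair when $\gamma^2=\min\{1,8\kappa/(7\rho)\}$. Thus $c(\rho)\ge\frac32\gamma(2-\gamma)>0$, and $\gamma=1$ for $\rho\le8/15$.

Part (a) now follows from Theorem 2. Part (b) follows from Theorem 2 and inequality (12) of Appendix B, letting $N\to\infty$ and then $\delta\to0$. ∎

The policy in (a) needs no knowledge of $\rho$ or of the delay law.

## IV. A Worked Example

Take a single pair $(x,y)$ of length $\ell$ in the middle of $[0,H]$, and put $\beta=\kappa\ell/\rho+1-e^{-\ell}$. Without the pair,
$$G_t(z,z')=\tfrac12\big(e^{-|z-z'|}+e^{z+z'-2t}\big).$$
The pair is a rank-one update of $Q_t$. It lowers $\int_{\mathbb R} G_\infty(z,z)\,dz$ by $U(\ell)/\beta$, in the sense that the pointwise decrease has this integral. For $t\ge y$, it lowers $G_t(t,t)$ by
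$$\frac{2F(\ell)e^{-2(t-y)}}{\beta+F(\ell)e^{-2(t-y)}}.$$
Consequently,
$$\lim_{H\to\infty}H\big(\tfrac32-\mathcal C_\rho\big)=\frac{U(\ell)}\beta+\log\Big(1+\frac{F(\ell)}\beta\Big)-\frac12 .$$
For $\rho=5/6$ and $\ell=3$, we have $\beta<1.551$, $U>0.400$ and $F>0.451$. The limit exceeds $0.257+0.255-0.5>0$, so $c(5/6)<3/2$.

At this correlation it therefore pays to occasionally re-poll a source of age $\Theta(\sqrt N)$ while sources of age about $N$ are waiting.

## V. Conclusion

For equicorrelated Wiener sources with a full-history receiver and delays bounded above and away from zero, we determined the optimal MSE to second order at every fixed correlation. MAF loses a logarithmic factor in the second-order term, and in the entire MSE when $1-\rho=1/(N+1)$. Local shuffling removes the first loss at negligible cost in age. Above a critical correlation, the remaining gain can only be bought with extra age. The exact value of $\rho_c$ and a closed form for $c(\rho)$ above it remain open.

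## Appendix A: Proof of Theorem 1

**The formula (4).** For $k>N$, the increment $\eta_k=W_k^{(a_k)}-W_{k-N}^{(a_k)}$ is the sum of the last $N$ common increments plus white noise of variance $\kappa N$. The vector of those common increments is a state with a nilpotent transition matrix. For a stable system with positive observation noise, the Kalman covariance converges to its stationary value from every initial covariance [8, Sec. 4.4]. We may therefore compute with the stationary sequence $\eta$, whose spectral density is
$$\Sigma(\theta)=\kappa N+\rho\frac{\sin^2(N\theta/2)}{\sin^2(\theta/2)}=|h(e^{i\theta})|^2 .$$
Here $h(z)=\sum_{k<N}h_kz^k$ is real and has no zeros in the closed unit disk, and $\sum h_k^2=N$.

The source of age $j$ is next read in $N-j$ steps. The $(N-j)$-step prediction error of $\eta$ is $\sum_{k<N-j}h_k^2$. It also equals that source's present error plus $N-j$. The present error is thus $j-\sum_{k\ge N-j}h_k^2$, and the sum over $0\le j<N$ is $\binom N2-\sum_k kh_k^2$.

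Let $\alpha_k$ be the Fourier coefficients of $\log\Sigma$. Then $zh'/h=\sum_{k\ge1}k\alpha_kz^k$, and Parseval's identity gives
$$\sum_kkh_k^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Sigma\,\frac{zh'}h\,d\theta=\rho\sum_{k=1}^{N-1}k(N-k)\alpha_k,\qquad z=e^{i\theta}.$$
Subtracting the private errors $\kappa\binom N2$ leaves
$$r_N=-\frac\rho N\sum_{k=1}^{N-1}k(N-k)\Big(\alpha_k-\frac1k\Big).$$
For $0<k<N$, the $k$th Fourier coefficient of $\log|(1-z^N)/(1-z)|^2$ is $1/k$. So $\alpha_k-1/k$ is the $k$th coefficient of the logarithm in (4), with $\theta=2x$. Summing by parts twice shows that the fraction in front of that logarithm equals $-\frac2N\sum_{k=1}^{N-1}k(N-k)\cos2kx$. This proves (4), and shows that the fraction is at most $N^2$ in absolute value.

**The estimate (5).** For $v=\sinh a\ge0$,
$$\log\Big(1+\frac{v^2}{\sin^2\phi}\Big)=2a+2\sum_{k\ge1}\frac{1-e^{-2ka}}k\cos2k\phi .$$
Its mean between consecutive multiples of $\pi/2$ is $2a\le2v$. After multiplication by $\cos^2\phi$, the mean is $\psi(v)=a+\frac12(1-e^{-2a})$. The function $\psi$ is 2-Lipschitz, and it satisfies $\psi(v)=2v+O(v^2)$ and $\psi(v)=O(\sqrt v)$.

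Split (4) at the points $j\pi/(2N)$, and put $\sigma_j=\sin(j\pi/2N)\ge j/N$. The first interval contributes $O(s)$. On interval $j\ge1$, we have $\sigma_j\le\sin x\le(1+1/j)\sigma_j$ and $N^{-1}\cot x\le1/j$. Its contribution is therefore
$$\frac{\rho\,\psi(\xi\sigma_j)}{2N\sigma_j^2}+O(s/j^2).$$
Let $j_0=N/\max(1,\xi)$. For $j\le j_0$, the main term is $2s/(\pi j)+O(s/j_0)$. Indices $j>j_0$ occur only if $\xi>1$, and their main terms are $O(s\sqrt{j_0}\,j^{-3/2})$. Summing gives (5).

**Part (b).** Lemma 2 gives
$$\varphi^{\rm MAF}\le\kappa N/2+r_N+2y_{\max}. \tag{8}$$
For the converse, fix any sampler and a small $\delta>0$. Let $b=\lceil N^{1/4}\rceil$ and $b\le j<N$, and let $n$ be large.

In the unit-spacing network, let $f$ maximize (1) for the terminals $n$ and $n-j$, among functions vanishing on $[0,N]$. Write $R=f(n)-f(n-j)=\mathcal E_n^\circ(f)$. The constraint amounts to zero initial covariance at time $N$, so $R$ has the same limit as $R_n^\circ(n-j)$.

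Cut $[N,n]$ into blocks of $b$ to $2b$ steps, with $n-j$ as a cut point. Let $\tilde f$ vanish on $[0,S_N]$, equal $f(k)$ at $S_k$ for each cut point $k$, and be linear in between. Cauchy–Schwarz within each block gives
$$\sum_k(\tilde f(S_k)-f(k))^2\le4b^2\rho R .$$
These discrepancies have chord energy $O(b^2R/\xi^2)=o(R)$. Since $S_{k+1}-S_k\ge Y_k$, it follows that
$$\mathcal E_{S_n}(\tilde f)\le\sum_iw_i\zeta_i+o(R).$$
Here $i$ ranges over blocks and chords, and the $w_i$ are their unit-spacing energies, which are deterministic and sum to $R$. For $w_i>0$, the factor $\zeta_i\le1/y_{\min}$ is the reciprocal of an average of at least $b$ delays.

By Hoeffding's and Markov's inequalities, $\sum w_i\zeta_i\le(1+2\delta)R$ except with probability $e^{-\Omega(b)}$. Then (1) gives $R_{S_n}(S_{n-j})\ge(1-3\delta)R$. The omitted indices $j<b$ contribute at most $b^2/N$ to $r_N$. So for large $N$ and all large $n$,
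$$\bar R(S_n)\ge\lambda:=(1-4\delta)r_N$$
outside an event of probability $Ne^{-\Omega(b)}$.

Even on that event, $\rho(t-S_n)\ge\lambda$ holds on all of $[D_n,D_{n+1})$ except a part of length at most $\lambda/\rho$. Only indices $n\le T/y_{\min}$ occur by time $T$. Hence (2) and (3) give
$$\overline{\rm MSE}\ge\kappa N/2+\lambda-O(\lambda^2Ne^{-\Omega(b)}).$$
Together with (5) and (8), this proves (b).

**Part (c).** By (2) and (3), $\varphi^\star\ge\kappa N/2+\rho y_{\min}$. Also $s\le(\kappa N+\rho)/2$ and $\kappa N+\rho\ge1$. Thus (5) and (8) bound the ratio by $O(\log N)$.

For the lower bound, take $\kappa=1/(N+1)$, so that $\xi=1$ and $s=\rho$. Under any sampler, each resistance is at least $y_{\min}$ times its unit-spacing value. Hence $\varphi^{\rm MAF}\ge y_{\min}r_N=\Omega(\log N)$.

Now poll source 1 in odd slots, and cycle through the others in even slots. At unit spacing all ages are at most $2N$. The present is joined to any source's last sample by at most two wire steps and a chain of source-1 chords of total length at most $2N$. So $e^\circ(n)\le4\kappa N+2\rho\le6$, and Lemma 2 gives $\varphi^\star=O(1)$. ∎

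## Appendix B: Proof of the Converse in Theorem 2

Write TV for total variation.

**Lemma 3** (*Bounds uniform over patterns*).

(i) $0\le G_t(x,y)\le G_t(x,x)\le1$ and $G_\infty(x,x)\le\frac12$. For $x\in[0,H]$, we have $G_t(x,y)\le e^{-{\rm dist}(y,[0,H])}$.

(ii) For $x<y\le t$, put $d_t=G_t(\cdot,y)-G_t(\cdot,x)$. Each of $\int d_\infty^2$, ${\rm TV}(d_\infty^2)$ and $\int_y^\infty d_t(t)^2dt$ is at most $\min(y-x,2)$.

(iii) The map $x\mapsto G_\infty(x,x)$ is 1-Lipschitz.

*Proof.* Truncating $g$ to $[0,g(x)]$ does not increase $Q_t$, and removing pairs increases $G_t(x,x)$. For $x\in[0,H]$, the kernel solves $g''=g$ outside $[0,H]$. These facts give (i).

Next, let
$$V_t=Q_t(d_t)=\sup_g\{2(g(y)-g(x))-Q_t(g)\}=G_t(x,x)+G_t(y,y)-2G_t(x,y).$$
Cauchy–Schwarz and (i) give $V_t\le\min(y-x,2)$. Since ${\rm TV}(g^2)\le\int(g^2+g'^2)$, the first two bounds in (ii) follow.

For $t<t'$, testing $V_t$ with $d_{t'}$ gives $V_t-V_{t'}\ge\int_t^{t'}d_{t'}^2$. So $V$ is nonincreasing and $-V_t'\ge d_t(t)^2$ almost everywhere. Integration gives the third bound.

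Finally, (i) implies $|G_\infty(x,x)-G_\infty(y,y)|\le V_\infty$, which is (iii). ∎

Fix $\delta\in(0,1/10)$, and put $H=\delta^{-4}$, $\Lambda=\log(1/\delta)$ and $b=N^{1/4}$. Take $N$ large in terms of $\delta$, $\rho$ and the delay law. Constants in $O(\delta)$ depend only on $\rho$. We show that under any policy, almost surely for all large $T$,
$$\int_0^Te\ge\Big[\frac{\kappa N}2+(c(\rho)-O(\delta))s\Big]T. \tag{9}$$
Lemma 1 and Fatou's lemma then give the converse.

**Step 1: Most gaps are long.** We may assume $\int_0^Te\le(\kappa N/2+2s)T$, since otherwise (9) holds. Then (3) gives $n\ge(1-5/\xi)T$ and $\sum(L-N)^2\le5N^2T/\xi$. Call a gap or chord *short* if $L<(1-\delta)N$. At most $5T/(\delta^2\xi)$ gaps are short.

**Step 2: Samples cannot crowd.** Call sample $k$ *good* if
$$j\le(1+\delta)(Y_k+\dots+Y_{k+j-1})+b\quad\text{for all }j\ge1,$$
and *bad* otherwise. By Hoeffding's inequality and the ergodic theorem, bad samples have frequency $e^{-\Omega(b)}$.

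A time interval $I$ contains at most $(1+\delta)|I|+b+1$ good samples. Apply this to the level sets of an integrable function $\chi\ge0$ of bounded variation:
$$\sum_{k\ \rm good}\chi(S_k/\xi)\le(1+\delta)\,\xi\int\chi+(b+1)\,{\rm TV}(\chi). \tag{10}$$
Note that $b=o(\xi)$.

Give the pairs $(t,m)$ Lebesgue measure in $t\in[0,T]$ times the uniform law in $m$. Call $(t,m)$ *admissible* if $u=u_m(t)$ is the time of a good sample and $\delta N\le t-u\le(1-2\delta)N$.

Each good sample accounts for admissible mass at most 1. It accounts for exactly $1-3\delta$ if the following gap is not short. By Step 1, the inadmissible pairs have mass $O(\delta)T$.

**Step 3: The schedule defines patterns.** Divide time by $\xi$, and cut the line into cells of length $H$, with an offset to be chosen in Step 5. Let $\mathcal P_I$ list the chords with both ends in cell $I$, and let $G^I$ be the corresponding kernels.

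Such a chord is a gap of length at most $H\xi=o(N)$. Through the last term of (3), it adds $(1-o(1))\kappa N/2=(1-o(1))s\xi/2$ to $\kappa\int A$. Using the count in Step 1,
$$\kappa\int_0^TA\ge\frac{\kappa NT}2+\frac{s\xi}2\sum_I|\mathcal P_I|-\delta sT. \tag{11}$$

**Step 4: Test functions.** For an admissible pair, let $\hat t=t/\xi\in I$ and $\hat u=u/\xi\in I'$. Put
$$g_1=G^I_{\hat t}(\hat t,\cdot),\qquad g_2=G^{I'}_\infty(\hat u,\cdot),\qquad\gamma_1=g_1(\hat t),\qquad\gamma_2=g_2(\hat u),$$
$$f(\xi x)=s\big[(g_1(x)-\delta)^+-(g_2(x)-\delta)^+\big].$$
By Lemma 3(i), the two terms are supported within $\Lambda$ of their cells. For large $N$ their supports are disjoint, and $f$ vanishes up to time $t-(1-\delta)N$. Also $f(t)-f(u)\ge s(\gamma_1+\gamma_2-2\delta)$.

A non-short chord has $f=0$ at its left end. By (10), the non-short chords ending at good samples have total energy at most
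$$s\Big[\int g_1^2+\int g_2^2+O(\delta)\Big].$$
The wire and the chords of $\mathcal P_I\cup\mathcal P_{I'}$ contribute at most $s$ times the remaining terms of $Q_{\hat t}(g_1)+Q_\infty(g_2)=\gamma_1+\gamma_2$. Hence (1) gives
$$R_t(u)\ge s(\gamma_1+\gamma_2-O(\delta))-\mathcal E_{\rm rest}(t,m),$$
where $\mathcal E_{\rm rest}$ is the energy of all other chords.

**Step 5: The other chords are negligible.** Each of them is short or ends at a bad sample. There are at most $6T/(\delta^2\xi)$ such chords in total.

Consider one, with rescaled ends $x<y$ and length $\ell=y-x$. Its energy is at most
$$\frac{2s\rho}{\kappa\ell}\big[(g_1(y)-g_1(x))^2+(g_2(y)-g_2(x))^2\big].$$
Each term is needed only if the corresponding cell lies within $\Lambda$ of an end of the chord but does not contain both ends. There are at most four such cells. There are none unless a cell boundary falls in $[x-\Lambda,y+\Lambda]$.

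For each such cell, integrate over the admissible pairs. By Lemma 3(ii), the first square contributes at most $\xi\min(\ell,2)$. By Lemma 3(ii) and (10), the second contributes at most $2\xi\min(\ell,2)$.

Under a uniformly random offset, the chord's mean total contribution is therefore
$$O\Big(s\xi\,\min(1,2/\ell)\,\frac{\ell+2\Lambda}H\Big)=O(s\xi\Lambda/H).$$
So for some offset, $\mathcal E_{\rm rest}$ integrates to $O(sT\Lambda/(\delta^2H))=O(\delta)sT$. Fix that offset.

**Step 6: Summation.** Sums over $I$ now run over the cells contained in $[0,T/\xi]$. The two boundary cells, and the chords in them, are discarded. Since $\gamma_1\le1$,
$$\int_{\rm adm}\gamma_1\ge\xi\sum_I\int_IG_x^I(x,x)\,dx-O(\delta)T .$$
Next apply (10) to $\chi(x)=(\frac12-G^I_\infty(x,x))\mathbf 1_I(x)$, which is nonnegative and has variation at most $H+1$ by Lemma 3. This bounds $\int_{\rm adm}(\frac12-\gamma_2)$ from above, and yields
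$$\int_{\rm adm}\gamma_2\ge\xi\sum_I\int_IG^I_\infty(x,x)\,dx-O(\delta)T .$$
Combining these bounds with (11) and Steps 4 and 5 gives
$$\int_0^Te\ge\frac{\kappa NT}2+s\xi H\sum_I\mathcal C_\rho(H,\mathcal P_I)-O(\delta)sT .$$
Every cell costs at least $c(\rho)$, which proves (9).

**A refinement.** Add $4H(\int_0^TA-NT/2)$ to the left side. By (3), this adds at least $\frac32Hs\xi$ for every chord of every $\mathcal P_I$, up to a total error $o(T)$. Each cell, empty or not, then costs at least $3/2$. In the case excluded in Step 1, the resulting bound is immediate. So for large $N$, every policy satisfies
$$\overline{\rm MSE}+4\delta^{-4}\Big(\overline{\rm AoI}-\frac N2\Big)\ge\frac{\kappa N}2+\Big(\frac32-O(\delta)\Big)s. \tag{12}$$
∎

## Appendix C: Proof of Achievability in Theorem 2

Fix $\rho$ and the pattern; constants may depend on both. By Lemma 2, we may use unit spacing. Put $J=N/q\asymp N^{5/7}$, so that $\xi\log N=o(J)$ and $J=o(N)$.

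**Step 1: Age.** Consecutive regular polls of a source are $N'+O(J)$ slots apart, with long-run mean exactly $N'=N/(1-|\mathcal P|/M)$. A source's own echoes only reduce its age. The long-run average of $A^\circ$ is therefore at most
$$\frac{N'}2+O(J^2/N)=\frac N2+\frac{|\mathcal P|}{2H}\frac s\kappa+O(N^{3/7}). \tag{13}$$

It remains to bound $\bar R^\circ(n)$ for large $n$. We construct a unit flow from $n$ to each slot $v\in[n-N-O(J),n]$.

The *link* of a regular slot is the path of one or two chords leading back to the previous regular poll of the same source. Links are edge-disjoint, and each has resistance $(1+o(1))\kappa N$.

**Step 2: Local flows.** Give the slots the coordinate in which the frame of $v$ is $[0,H]$, and let $x_v$ be the coordinate of $v$. Consider two potentials:

- the *two-sided* potential $g=G_\infty(x_v,\cdot)$;
- the *one-sided* potential $g=G_{t_v}(t_v,\cdot)$, where $t_v=x_v-C/\xi$. The constant $C$ is chosen so that every echo of this frame with $y\le t_v$ has occurred by slot $v$.

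Each describes a unit current injected at the pole of the kernel. The wire carries $-g'$, each pair present in the form carries $\rho(g(x)-g(y))/(\kappa(y-x))$, and current leaks out with density $g$, where $\int g=1$.

We copy this flow into the network. Use the window of slots within $\xi\log N$ of the frame, stopping at $v$ in the one-sided case. Inject one unit at $v$, and put the pair currents on the echo chords of this frame. Assign the leakage at each point to the nearest regular slot in the window. Send the resulting amount $p_k$ back along the link of slot $k$. Conservation then determines the wire currents.

The functions $g$ and $g'$ are bounded and decay exponentially outside the frame, and $g''=g$ away from the pole and the endpoints. Consequently:

- Every $p_k$ is $O(1/\xi)$. Except at $O(\log N)$ slots of the window, $p_k=(H/M)(g(x_k)+O(1/\xi))$.
- The wire currents in the window are $-g'(x_k)+O(1/\xi)$, except on $O(1)$ edges where they are bounded.

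Up to $o(s)$, the wire thus has energy $\rho\xi\int g'^2$, and the links have energy $(\kappa N/\xi)\int g^2$. The echo chords give $s$ times the pair terms of $Q$. Uniformly in $v$, the total energy is
$$s\,(G_\infty(x_v,x_v)+o(1))\qquad\text{or}\qquad s\,(G_{t_v}(t_v,t_v)+o(1)),$$
respectively.

Suppose $J\le n-v\le N-C'J$, with $C'$ a large constant. Take the one-sided flow from $n$ minus the two-sided flow from $v$. Their windows are disjoint, and their links reach back beyond both windows. The two flows therefore share no edge, and their energies add. For the other $O(J)$ values of $v$, use one-sided flows at both ends, with total energy $O(s)$.

We next connect the far ends of the links with expected energy $o(s)$.

**Step 3: Spreading within a batch.** Attach fixed weights $w_m$ to the sources of a batch, and move them along the wire until they are spread evenly over its regular slots. The current on each edge is a centered partial sum of a uniformly permuted list, so its second moment is at most $\sum w_m^2$. The expected energy is
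$$O\Big(J\sum_mw_m^2\Big). \tag{14}$$

A window meets $O(1)$ batches, in at most two rounds. The weights that it sends from round $r$ to the sources in round $r-1$ depend only on the order in round $r$. They are thus independent of the order in round $r-1$, and (14) applies with $\sum w_m^2=O(1/\xi)$.

At expected energy $O(J/\xi)=o(s)$, each local flow now ends in a mixture of uniform distributions on $O(1)$ deterministic batches. These batches are complete by slot $n$ and lie within $O(1)$ rounds of it.

**Step 4: Moving between batches.** Form a graph whose vertex $(r,i)$ is the batch $C_i\cup C_{i+1}$ of round $r$. Join $(r,i)$ to $(r-1,i\pm1)$ whenever these are vertices. Adjacent batches share a class.

To send a unit between their uniform distributions, gather it evenly on the shared class, pass it through that class's links, and spread it again. By (14), the expected energy is $O(1+N/J)=O(q)$. Each physical edge serves $O(1)$ edges of the batch graph. A flow of energy $E$ in that graph, with unit resistances, therefore lifts to a flow of expected energy $O(qE)$.

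Any two of the batches from Step 3 are joined by a unit flow with $E=O(\sqrt q)$. To see this, let $r_0$ be the earlier of their rounds, and average over $j=1,\dots,\lceil\sqrt q\rceil$ the following paths. Path $j$ descends along a fixed route to round $r_0-2j$, zigzags across between rounds $r_0-2j$ and $r_0-2j-1$, and climbs along a second fixed route.

The two fixed routes have $O(\sqrt q)$ edges and carry bounded current. The crossings are edge-disjoint. Each has $O(q)$ edges and carries current at most $1/\sqrt q$. This gives $E=O(\sqrt q)$, so the connection has expected energy $O(q^{3/2})=O(N^{3/7})=o(s)$.

**Step 5: Averaging.** Add the flows of Steps 2–4. Thomson's principle and Minkowski's inequality give
$$\mathbb E R^\circ_n(v)\le s\big(G_{t_n}(t_n,t_n)+G_\infty(x_v,x_v)+o(1)\big)$$
for $J\le n-v\le N-C'J$, and $\mathbb ER_n^\circ(v)=O(s)$ for the remaining $v$.

The latest samples of the $N$ sources occupy distinct slots of $[n-N-O(J),n]$. So $N\bar R^\circ(n)$ is at most the sum of $R^\circ_n(v)$ over this deterministic range.

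The function $x\mapsto G_\infty(x,x)$ is continuous. The function $P(t)=G_t(t,t)$ is bounded and piecewise continuous, since it solves $P'=1-P^2$ between endpoints. Averaging over $v$ and $n$ therefore produces Riemann sums, and
$$\limsup_n\frac1n\sum_{k\le n}\mathbb E\bar R^\circ(k)\le\frac sH\int_0^H\big(G_x(x,x)+G_\infty(x,x)\big)dx+o(s).$$
Adding $\kappa$ times (13) and applying Lemma 2 proves the MSE bound. The AoI bound follows from (13) and Lemma 2. Taking the infimum over patterns completes the proof of Theorem 2. ∎
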